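# Wasserstein–Aitchison clustering of extremes without projection: a sharp condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random vectors can be grouped by extremal dependence through the Wasserstein distance between their empirical angular measures in Aitchison coordinates. Consistency is known for a fixed number of vectors, after projecting the coordinates onto a fixed ball. We determine when the projection can be removed. Under the existing assumptions alone it cannot: every unbounded sequence of radii fails for some model, whatever the threshold. For extreme-value copulas with angular measures on the open simplex, we obtain a necessary and sufficient condition linking the radius, the threshold and the number of vectors. With no projection, a fixed number of vectors and $T$ observations of each, the number of exceedances must be at least of order $(\log T)^2$ in dimension two, $(\log T)^2\log\log T$ in dimension three, and $(\log T)^{p-1}$ in dimension $p\ge4$. Under a first-moment and a second-order condition, every intermediate threshold works. We also treat mass on the boundary of the simplex, partitioning around medoids, data-driven thresholds and an unknown number of groups.

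**Keywords:** Aitchison coordinates, Angular measure, Clustering, Extreme-value copula, Optimal matching, Ranks

## 1 Introduction

Catchments, weather stations and markets are often compared through the way in which several of their variables become large together. Once the margins have been standardized, this behaviour is described by an angular measure on the unit simplex. Grouping such units therefore amounts to clustering probability measures, each estimated from the ranks of a small number of extreme observations.

Bernard et al. (2013) clustered sites using a pairwise summary of extremal dependence, and Vignotto et al. (2021) compared the probabilities of finitely many extreme regions. Gasser, Segers and Ragone (2026), using a construction of Lhaut et al. (2025), compare whole angular measures by the $1$-Wasserstein distance in Aitchison coordinates. They prove that hierarchical clustering and the global $K$-medoids solution recover the latent partition with probability tending to one. In their theorem, the number of vectors is fixed, the number of groups is known, the angular measures put no mass on the boundary, and the coordinates are projected onto a ball of fixed radius $M$. Their computations use no projection, on the grounds that $M$ may exceed every observed coordinate. Such a radius changes with the sample, however, and is not covered by the theorem.

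Several neighbouring problems have been studied. Janßen and Wan (2020) prove weak consistency of the rank-based angular measure, and Clémençon et al. (2023) bound its deviations over classes of sets. Zhang et al. (2023) obtain Wasserstein rates on the simplex in linear factor models. None of these results controls an unbounded transport cost. The closest results on unbounded log-ratios concern the extremal variogram. Engelke and Volgushev (2022) prove its consistency under second-order and tail conditions. Engelke et al. (2021) give concentration bounds under a polynomial second-order condition, when the number of exceedances is at least a power of the sample size.

We analyse the procedure for an arbitrary radius $M\in(0,\infty]$, starting from a finite-sample inequality that holds for every copula. Theorem 1 contains the theorem of Gasser et al. (2026) and extends it to subexponentially many vectors and to the output of partitioning around medoids. It also gives three sets of conditions under which no projection is needed. One of them allows boundary mass and an unknown number of groups.

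Theorem 2 shows that our condition for extreme-value copulas is necessary as well as sufficient. Theorem 3 shows that, without further assumptions, neither the projection nor the knowledge of the number of groups can be dispensed with.

## 2 Methods

### 2.1 Statistical framework

Fix $p\ge2$. For $i=1,\ldots,n$, we observe independent copies $X_{i,1},\ldots,X_{i,T}$ of a $p$-variate vector $X_i$ with continuous margins $F_i^{(j)}$. The $n$ samples may depend on one another in any way, and $n$ may depend on $T$. Put
$$
Z_i^{(j)}=\frac1{1-F_i^{(j)}(X_i^{(j)})},\qquad R_i=\sum_{j=1}^pZ_i^{(j)},\qquad \Theta_i=\frac{Z_i}{R_i}.
$$
Write $\Delta_{p-1}$ for the closed unit simplex and $\Delta_{p-1}^\circ$ for the open one. The copula of $X_i$ has *angular measure* $H_i$, a probability measure on $\Delta_{p-1}$, if
$$
r\operatorname{pr}(R_i>r,\ \Theta_i\in\cdot\,)\longrightarrow pH_i\quad\text{weakly as }r\to\infty. \tag{1}
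$$
This is the usual domain-of-attraction condition. Angular measures are exactly the probability measures on $\Delta_{p-1}$ whose coordinates have mean $1/p$, and each belongs to a unique extreme-value copula.

### 2.2 Angular measures in Aitchison coordinates

Let $Q$ be a $(p-1)\times p$ matrix with orthonormal rows orthogonal to $(1,\ldots,1)$. The Aitchison map is $\mathcal A(z)=Q\log z$ for $z\in(0,\infty)^p$. It is invariant under rescaling of $z$ and maps $\Delta_{p-1}^\circ$ homeomorphically onto $\mathbb R^{p-1}$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_M$ for the projection onto the closed centred ball of radius $M$, with $\Pi_\infty$ the identity. Every $\Pi_M$ is $1$-Lipschitz.

For $1\le\ell_i\le T$ and $r_i=T/\ell_i$, define
$$
\widehat Z_{i,t}^{(j)}=\frac{T+1}{T+1-\operatorname{rank}(X_{i,t}^{(j)})},\qquad
\mathcal T_i=\Big\{t:\sum_j\widehat Z_{i,t}^{(j)}>r_i\Big\},
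$$
$$
\widehat G_i^{(M)}=\frac1{|\mathcal T_i|}\sum_{t\in\mathcal T_i}\delta_{\Pi_M\mathcal A(\widehat Z_{i,t})}.
$$
The number of exceedances $|\mathcal T_i|$ always lies between $\ell_i/2$ and $2p^2\ell_i$.

Let $G_{i,r}^{(M)}$ be the law of $\Pi_M\mathcal A(\Theta_i)$ given $R_i>r$. When $H_i(\Delta_{p-1}^\circ)=1$, we also put $G_i=\mathcal A_\#H_i$ and $G_i^{(M)}=(\Pi_M)_\#G_i$.

### 2.3 Wasserstein dissimilarities and clustering procedures

The dissimilarities are
$$
\widehat d_{il}=W_1\big(\widehat G_i^{(M)},\widehat G_l^{(M)}\big),
$$
where $W_1$ is the $1$-Wasserstein distance with Euclidean cost. We consider hierarchical clustering with single, complete or average linkage, stopped at $K$ clusters.

We also consider assignment to the nearest element of a set $\mathcal S$ of $K$ medoids, each medoid being assigned to itself. We call $\mathcal S$ *swap-stable* if no exchange of one medoid decreases $\sum_i\min_{s\in\mathcal S}\widehat d_{is}$. Global minimizers are swap-stable, and so is the output of partitioning around medoids (Kaufman and Rousseeuw 1990) from any starting point.

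## 3 Consistency of Clustering Procedures

Three sources of error must be controlled: sampling noise, the displacement of points by the rank transformation, and the change that ranks make to the set of exceedances. Away from the origin, the first and third are magnified by a factor that can be as large as $\log r$.

Define the matching rate
$$
\psi(u)=\begin{cases}u^{-1/2},&p=2,\\ \{\log(1+u)/u\}^{1/2},&p=3,\\ u^{-1/(p-1)},&p\ge4.\end{cases}
$$
Consider one vector and drop the index $i$. With $r=T/\ell$ and $Y=\Pi_M\mathcal A(\Theta)$, put
$$
\Lambda=1+\min(M,\log r),\qquad \sigma=1+\{E(\|Y\|^3\mid R>r)\}^{1/3},
$$
$$
w(r,\varepsilon)=r\operatorname{pr}(e^{-\varepsilon}<R/r\le e^{\varepsilon}),\qquad
\omega(\varepsilon)=rE\big[(\sigma+\|Y\|)\,1\{e^{-\varepsilon}<R/r\le e^{\varepsilon}\}\big].
$$

**Proposition 1 (Finite-sample bound).** *There are constants $c,C,C_0>0$, depending only on $p$, with the following property. Take any copula, any $M\in(0,\infty]$, any $\ell\le T$ and any $1\le x\le c\ell$. Then $\varepsilon=C_0(x/\ell)^{1/2}$ is at most $1/2$ and, with probability at least $1-Ce^{-x}$,*
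$$
W_1\big(\widehat G^{(M)},G_r^{(M)}\big)\le C\Big[\sigma\Big\{\psi(\ell)+\sqrt{x/\ell}\Big\}+\omega(\varepsilon)+\Lambda x/\ell\Big]. \tag{2}
$$
*After enlarging $C$, the right-hand side may be replaced by*
$$
C\Lambda\Big\{\psi(\ell)+\sqrt{x/\ell}+w(r,\varepsilon)\Big\}. \tag{3}
$$

We now let $T\to\infty$ under the following assumptions.

**Assumption 1.** The copulas of $X_1,\ldots,X_n$ belong to a fixed finite family $\mathcal C$, every member of which satisfies (1).

**Assumption 2.** We have $\min_i\ell_i\to\infty$, $\max_i\ell_i/T\to0$ and $\log n=o(\min_i\ell_i)$.

**Assumption 3.** Two indices belong to the same group of the latent partition $\mathcal P$ exactly when their angular measures agree. The number of groups is denoted by $K$.

We call $\mathcal C$ *interior* if all its angular measures are concentrated on $\Delta_{p-1}^\circ$. Its distinct measures $G$ then already differ on some centred open ball, whose radius we denote by $M_0$. They remain distinct after projection for all $M\ge M_0$, as in Lemma 1 of Gasser et al. (2026).

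Two further properties of a copula will be used. It satisfies the *second-order condition* if, for some $\gamma>0$,
$$
\sup_{v\in[0,1]^p}\Big|u\operatorname{pr}\Big(\max_jv_jZ^{(j)}>u\Big)-p\int\max_j(v_j\theta_j)\,dH(\theta)\Big|=O(u^{-\gamma}),\qquad u\to\infty. \tag{4}
$$
This condition is standard (Einmahl et al. 2012). The copula is *radially regular* if, for some $B,\gamma>0$,
$$
w(r,\varepsilon)\le B(\varepsilon+r^{-\gamma}),\qquad r\ge1,\quad 0<\varepsilon\le1/2. \tag{5}
$$
Every extreme-value copula has both properties, and every $t$ copula is radially regular; see Lemma S2.

When all vectors use the same $\ell$, define
$$
\rho_T=\big[1+\min\{M_T,\log(T/\ell)\}\big]\Big\{\psi(\ell)+\sqrt{\frac{\log n}{\ell}}\Big\}. \tag{6}
$$

**Theorem 1 (Consistency with or without projection).** *Suppose that Assumptions 1–3 hold, together with one of the following.*

*(a) The family $\mathcal C$ is interior and $M\in[M_0,\infty)$ is fixed.*

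*(b) The family $\mathcal C$ is interior, its members satisfy (4) and $\int\|a\|\,dG(a)<\infty$, the number $n$ is fixed, and $M_T\in[M_0,\infty]$ is arbitrary.*

*(c) The copulas are radially regular and coincide within groups, the threshold is common, $M=\infty$ and $\rho_T\to0$. The angular measures may charge the boundary.*

*(d) The family $\mathcal C$ is interior and consists of extreme-value copulas, the threshold is common, $M_T\in[M_0,\infty]$ and $\rho_T=O(1)$.*

*Then, with probability tending to one, single, complete and average linkage all return $\mathcal P$. If the smallest group contains a fraction of the indices that is bounded away from zero, so does every swap-stable set of $K$ medoids.*

*In case (c), $K$ need not be known: cutting any of the three dendrograms at height $\tau_T=\rho_T^{1/2}+1/\log(T/\ell)$ returns $\mathcal P$ with probability tending to one.*

The theorem of Gasser et al. (2026) is case (a) with $n$ fixed and globally optimal medoids. The condition on group sizes is then automatic.

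Case (b) justifies the unprojected procedure, at every intermediate threshold, for the asymptotically dependent Gumbel–Hougaard, Hüsler–Reiss and Galambos copulas, whose log-ratios have exponential or Gaussian tails. Case (c) also covers the $t$ and extremal-$t$ copulas. Their angular measures charge the boundary, so the second simulation study of Gasser et al. (2026) lies outside their theorem but falls under (c).

In cases (c) and (d), the empirical measures need not converge in $W_1$, and the dissimilarities between groups may diverge.

**Corollary 1 (Data-driven thresholds).** *Let $\ell^-\le\ell^+$ be deterministic, with $\ell^-\to\infty$, $\ell^+/T\to0$ and $\log n=o(\ell^-)$. Case (a) remains valid for arbitrary data-dependent integers $\ell_i\in[\ell^-,\ell^+]$. With $K$ known, case (c) remains valid for an arbitrary common data-dependent integer in this range, if $\rho_T\to0$ is replaced by*
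$$
(\log T)\Big\{\psi(\ell^-)+\sqrt{\log(n\ell^-)/\ell^-}\Big\}\to0.
$$

Sections S2 and S3 of the Supplementary Material contain the proofs.

## 4 Sharpness of the Conditions

In this section, $\ell$ is a common deterministic sequence satisfying Assumption 2, and $M_T\in(0,\infty]$ is deterministic. The counterexamples use independent samples and copulas that do not change with $T$. In Theorem 2 and Theorem 3(i), every positive number can serve as $M_0$, so failure is not caused by a loss of identifiability.

**Theorem 2 (Necessity).** *Let $n\ge4$ and suppose that $\rho_T$ is unbounded. There is a model satisfying Assumptions 1–3, with $K=3$ and an interior family of three extreme-value copulas, in which the probability that complete linkage returns $\mathcal P$ has lower limit zero. If $n$ is fixed, the same holds for single linkage, average linkage and every swap-stable set of medoids.*

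Thus $\rho_T=O(1)$ is the exact condition in Theorem 1(d), jointly in the radius, the threshold and the number of vectors. Without projection it takes an explicit form.

**Corollary 2 (Critical number of exceedances).** *Fix $n\ge4$ and take $M=\infty$. Each of the four procedures is consistent for all interior families of extreme-value copulas if and only if $\liminf_T\ell/\ell_T^*>0$, where*
$$
\ell_T^*=\begin{cases}(\log T)^2,&p=2,\\ (\log T)^2\log\log T,&p=3,\\ (\log T)^{p-1},&p\ge4.\end{cases}
$$

Extreme-value copulas satisfy (4), so Theorem 2 also shows that the moment condition cannot be deleted from case (b). The next result shows that (4) cannot be deleted either.

**Theorem 3 (Limits of first-order assumptions).**

*(i) Suppose that $\limsup_TM_T=\infty$. There is a model satisfying Assumptions 1–3, with $n=4$, $K=3$ and angular measures supported on compact subsets of $\Delta_{p-1}^\circ$, in which the recovery probability of each of the four procedures has lower limit zero.*

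*(ii) Fix $n\ge3$. No estimator of $K$ is consistent in every interior model satisfying Assumptions 1 and 3 with $K\ge2$.*

Part (ii) applies in particular to selection by average silhouette width, whose analysis Gasser et al. (2026) leave open. Any consistency theorem for that rule needs additional assumptions. The proofs are in Section S4.

## 5 Conclusion

Under the domain-of-attraction condition alone, a bounded projection radius is an essential part of Wasserstein–Aitchison clustering. The projection can be dropped under a second-order condition and a finite first moment. For extreme-value copulas it can be dropped without any moment, and the price is a polylogarithmic number of exceedances, whose order we have identified exactly.

Some questions remain. With boundary mass, $\rho_T\to0$ is sufficient and $\rho_T=O(1)$ is necessary, but we have not settled the borderline between them. For growing $n$, necessity is proved only for complete linkage. All results assume independence over time.

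# Supplementary Material

Throughout, $c$ and $C$ denote positive constants depending only on $p$, while $B$ may also depend on the copulas. Their values may change from line to line. With $D(z)=\max_{j,h}\log(z_j/z_h)$, we have
$$
D(z)/\sqrt2\le\|\mathcal A(z)\|\le\sqrt p\,D(z),\qquad
\|\mathcal A(z)-\mathcal A(z')\|\le\sum_j|\log(z_j/z_j')|. \tag{S1}
$$
The inequalities $z_1\le\sum_jz_j\le p\max_jz_j$ give, for $r=T/\ell\ge1$ and $\ell\ge1$,
$$
1/r\le\operatorname{pr}(R>r)\le p^2/r,\qquad \ell/2\le|\mathcal T|\le2p^2\ell. \tag{S2}
$$

## S1 Extreme-value copulas and the regularity conditions

**Lemma S1.** *Let $Z$ have standard Pareto margins and an extreme-value copula with angular measure $H$. It can be constructed together with independent variables $\zeta$ and $\vartheta\sim H$, where $\operatorname{pr}(\zeta\le u)=e^{-p/u}$, so that $R\ge\zeta$ and the following holds. For each $r\ge4p$, there is an event $\mathcal E_r$ of probability at most $Cr^{-3/2}$, outside which $R>r/2$ implies:*

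*(i) $R\le\zeta+2p\sqrt r$;*

*(ii) $\|\mathcal A(\Theta)-\mathcal A(\vartheta)\|\le Cr^{-1/4}$, provided that $\vartheta\in\Delta_{p-1}^\circ$ and $\|\mathcal A(\vartheta)\|\le(\log r)/6$.*

*Proof.* Take a Poisson process of points $(u,\theta)$ with intensity $pu^{-2}du\,dH(\theta)$. The componentwise maximum $W$ of the vectors $u\theta$ has unit Fréchet margins and the required copula (de Haan 1984). Put $Z^{(j)}=1/(1-e^{-1/W_j})$, so that $W_j\le Z^{(j)}\le W_j+1$.

Let $(\zeta,\vartheta)$ be the point with the largest radius, and let $\zeta'$ be the second largest radius. Then
$$
\zeta\vartheta_j\le Z^{(j)}\le\max(\zeta\vartheta_j,\zeta')+1.
$$
Set $\mathcal E_r=\{\zeta>r/(4p),\ \zeta'>\sqrt r\}$. Counting ordered pairs of distinct points gives $\operatorname{pr}(\mathcal E_r)\le4p^3r^{-3/2}$.

Since $R\le p\zeta+p$, the event $R>r/2$ forces $\zeta>r/(4p)$. Outside $\mathcal E_r$ it therefore forces $0\le Z^{(j)}-\zeta\vartheta_j\le2\sqrt r$, which proves (i). Under the condition in (ii), (S1) gives $\min_j\vartheta_j\ge r^{-1/4}/p$. Hence $0\le\log\{Z^{(j)}/(\zeta\vartheta_j)\}\le8p^2r^{-1/4}$, and (S1) completes the proof. ∎

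We shall repeatedly use that, for large $r$ and $\varepsilon\le1/2$,
$$
r\operatorname{pr}\big(re^{-\varepsilon}-2p\sqrt r\le\zeta\le re^\varepsilon\big)\le C(\varepsilon+r^{-1/2}). \tag{S3}
$$
This holds because the density of $\zeta$ at $u$ is at most $p/u^2$.

**Lemma S2.** *Extreme-value copulas satisfy (4) and (5), and $t$ copulas satisfy (5).*

*Proof.* For an extreme-value copula, let $L(v)=p\int\max_j(v_j\theta_j)\,dH(\theta)$. The probability in (4) equals $1-\exp[-L\{-\log(1-v/u)\}]$. As $L$ is Lipschitz and homogeneous, (4) holds with $\gamma=1$. It suffices to check (5) for large $r$, where it follows from Lemma S1(i) and (S3).

A $t$ vector with $\nu$ degrees of freedom can be written as $X=\xi^{1/\nu}N$, where $N$ is Gaussian and $\xi=(\chi_\nu^2/\nu)^{-\nu/2}$ is independent of $N$. The density of $\xi$ at $u$ is at most $B/u^2$. The reciprocal of the univariate survival function is $c_\nu y^\nu\{1+O(y^{-2})\}$ as $y\to\infty$. Hence, with $\gamma=\min(1,2/\nu)$ and $S=c_\nu\sum_j(N_j)_+^\nu$,
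$$
|R-\xi S|\le BR^{1-\gamma}.
$$
For large $r$, the event in the definition of $w(r,\varepsilon)$ thus confines $\xi S$ to a subinterval of $(r/2,\infty)$ of length at most $Br(\varepsilon+r^{-\gamma})$. On $(0,\infty)$, the density of $\xi S$ at $u$ is at most $BE(S)/u^2$. This proves (5). ∎

The next lemma is in the spirit of Proposition 3 of Engelke and Volgushev (2022).

**Lemma S3.** *If $H(\Delta_{p-1}^\circ)=1$, $\int\|a\|\,dG(a)<\infty$ and (4) holds, then*
$$
\lim_{A\to\infty}\limsup_{r\to\infty}E\{(\|\mathcal A(\Theta)\|-A)_+\mid R>r\}=0.
$$

*Proof.* For $j\ne h$, $u\ge1$ and $s\ge0$, put $\varphi_{jh}(u,s)=u\operatorname{pr}(Z^{(j)}>u,\ Z^{(h)}\le ue^{-s})$. This function decreases in $s$ and vanishes for $s>\log u$.

For $s\le\log u$, apply (4) at level $ue^{-s}$, with $v_j=e^{-s}$, $v_h=1$ and all other entries zero. Subtracting $\operatorname{pr}(Z^{(h)}>ue^{-s})$ gives
$$
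\varphi_{jh}(u,s)\le p\int(\theta_j-e^s\theta_h)_+\,dH+Be^{(1+\gamma)s}u^{-\gamma}.
$$
By (S1), the integral is at most $G(\sqrt2\|a\|>s)$. With $\kappa=\gamma/(2+2\gamma)$, the inequality $\varphi_{jh}(u,s)\le\varphi_{jh}(u,\kappa s)$ now yields, for all $s\ge0$,
$$
\varphi_{jh}(u,s)\le pG(\sqrt2\|a\|>\kappa s)+Bu^{-\gamma/2}1\{s\le\log u\}.
$$

If $R>r$, the largest coordinate of $Z$ lies in $(u_m,2u_m]$ for some $u_m=2^mr/p$ with $m\ge0$. Therefore, for $r\ge p$,
$$
\operatorname{pr}\{D(Z)>s+\log2\mid R>r\}\le p\sum_{j\ne h}\sum_{m\ge0}2^{-m}\varphi_{jh}(u_m,s).
$$
The integral of the right-hand side over $s>A$ is at most
$$
C\int_A^\infty G(\sqrt2\|a\|>\kappa s)\,ds+B\sup_{u\ge r/p}u^{-\gamma/2}\log u.
$$
Let $r\to\infty$ and then $A\to\infty$, and use (S1). ∎

## S2 Proof of the finite-sample bound

### S2.1 Tools

Let $\mu_k$ and $\mu_k'$ be the empirical measures of two independent samples of size $k$ from a law $\mu$ on $[0,1]^{p-1}$. We use the classical matching bounds
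$$
EW_1(\mu_k,\mu)\le C\psi(k)\ \text{ for every }\mu,\qquad
EW_1(\mu_k,\mu_k')\ge c\psi(k)\ \text{ for uniform }\mu. \tag{S4}
$$
See Ajtai et al. (1984) and Bobkov and Ledoux (2021, Theorem 3 and Section 7 of the arXiv version). For uniform $\mu$, it follows that
$$
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\operatorname{pr}\{W_1(\mu_k,\mu_k')\le\delta\psi(k)\}=0. \tag{S5}
$$
Indeed, for $p\ge3$ the Efron–Stein inequality bounds the variance by $C/k=o\{\psi(k)^2\}$. For $p=2$, the distance dominates the difference of the sample means, and the central limit theorem applies. Note also that $\psi(u)$ decreases, while $\sqrt u\,\psi(u)$ does not decrease.

By Bernstein's inequality, a sum $S$ of independent variables with values in $[0,L]$ satisfies
$$
\operatorname{pr}(S>2ES+2Lx)\le e^{-x}. \tag{S6}
$$

Finally, given points $z_t$ and a nonempty finite set $I$, let $\nu_I=|I|^{-1}\sum_{t\in I}\delta_{z_t}$. For two such sets,
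$$
W_1(\nu_{I'},\nu_I)\le\frac1{|I'|}\sum_{t\in I\triangle I'}\Big(\|z_t\|+\int\|z\|\,d\nu_I(z)\Big). \tag{S7}
$$
To see this, take a $1$-Lipschitz $f$ with $\int f\,d\nu_I=0$. Then $|f(z_t)|$ is at most the bracket, and $\sum_{I'}f(z_t)=\sum_{I'\setminus I}f(z_t)-\sum_{I\setminus I'}f(z_t)$. Kantorovich–Rubinstein duality gives (S7).

### S2.2 The effect of ranks

Write $a_t=\mathcal A(Z_t)$, $\widehat a_t=\mathcal A(\widehat Z_t)$ and $\mathcal T^*=\{t:R_t>r\}$. We treat displacement and selection separately, as Quaini and Zhou (2026) do in a consistency proof on the sphere. The important feature here is that the displacement bound contains no factor $\log r$.

**Lemma S4.** *There are $c,C,C_0$ such that, for $\ell\le T$ and $1\le x\le c\ell$, we have $\varepsilon=C_0(x/\ell)^{1/2}\le1/2$ and, with probability at least $1-Ce^{-x}$,*
$$
\mathcal T\triangle\mathcal T^*\subset\{t:e^{-\varepsilon}<R_t/r\le e^\varepsilon\},\qquad
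\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\|\widehat a_t-a_t\|\le C\sqrt{x/\ell}.
$$
*In particular, $R_t>r/2$ for all $t\in\mathcal T$ on this event.*

*Proof.* Fix a coordinate $j$, and let $V_{(1)}<\cdots<V_{(T)}$ be the ordered values of the uniform variables $1/Z_t^{(j)}$. At the observation corresponding to $V_{(s)}$, the value of $\log(\widehat Z_t^{(j)}/Z_t^{(j)})$ is $\xi_s=\log\{(T+1)V_{(s)}/s\}$.

By the representation of Rényi (1953), we may write $-\log V_{(s)}=\sum_{u=s}^TE_u/u$ with independent standard exponential variables $E_u$. Thus
$$
|\xi_s|\le|N_s|+1/s,\qquad N_s=\sum_{u=s}^T(E_u-1)/u.
$$
Let $m=\lfloor\ell/2\rfloor$ and $q=\lceil x\rceil+1$, so that $2\le q\le m$ when $c$ is small.

For $|\lambda|\le s/2$, we have $Ee^{\lambda N_s}\le e^{2\lambda^2/s}$. Taking $\lambda=\pm\sqrt{qs}/2$ gives $\|N_s\|_{L_q}\le C\sqrt{q/s}$ for $s\ge q$. Since $(N_s)$ is a martingale in decreasing $s$, Doob's inequality yields
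$$
\Big\|\max_{s\ge m}|\xi_s|\Big\|_{L_q}\le C\sqrt{q/\ell}.
$$
Moreover, $\sum_{s<q}|N_s|\le q|N_q|+\sum_{u<q}|E_u-1|$, which has $L_q$ norm at most $Cq$. Hence
$$
\Big\|\sum_{s<m}|\xi_s|\Big\|_{L_q}\le Cq+C\sum_{s<m}\sqrt{q/s}\le C\sqrt{q\ell}.
$$
By Markov's inequality, with probability at least $1-2pe^{-x}$, every coordinate satisfies $\max_{s\ge m}|\xi_s|\le\varepsilon$ and $\sum_{s<m}|\xi_s|\le C\sqrt{x\ell}$. This fixes $C_0$, and we decrease $c$ so that $\varepsilon\le1/2$. The displacement bound now follows from (S1) and (S2).

Suppose that observation $t$ is among the $m$ largest in some coordinate $j$. Then $\widehat Z_t^{(j)}>2r$ and $Z_t^{(j)}\ge1/V_{(m)}>2e^{-1/2}r>r$, so $t\in\mathcal T\cap\mathcal T^*$. For every other observation, the ratio of the empirical radius to the true radius lies in $[e^{-\varepsilon},e^\varepsilon]$. This proves the inclusion. ∎

### S2.3 Proof of Proposition 1

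*Step 1: Moments.* Since $1\le Z^{(j)}\le R$, (S1) gives
$$
\|Y\|\le\sqrt p\,\{\Lambda+\log_+(R/r)\}.
$$
By (S2), $\operatorname{pr}\{\log(R/r)>u\mid R>r\}\le p^2e^{-u}$. Under $\mu=G_r^{(M)}$, the $L_q$ norm of $\|Y\|$ is therefore at most $C(\Lambda+q)$. In particular, $\sigma\le C\Lambda$ and $\omega(\varepsilon)\le C\Lambda w(r,\varepsilon)$, so (3) follows from (2).

Hölder's inequality with exponents $3/2$ and $3$ also gives, for integers $q\ge2$,
$$
\int\|y\|^q\,d\mu(y)\le\sigma^2\{C(\Lambda+q)\}^{q-2}\le q!\,\sigma^2(C\Lambda)^{q-2}. \tag{S8}
$$

*Step 2: Known margins.* Let $\mu_k$ be the empirical measure of an independent sample $y_1,\ldots,y_k$ from $\mu$. We decompose into shells, as in Fournier and Guillin (2015). Put $A_0=\{\|y\|\le\sigma\}$ and $A_m=\{2^{m-1}\sigma<\|y\|\le2^m\sigma\}$, so that $\mu(A_m)\le8^{1-m}$. Let $k_m=k\mu_k(A_m)$.

Compare both $\mu_k$ and $\mu$ with $\sum_m(k_m/k)\mu(\cdot\mid A_m)$, and apply (S4) conditionally on the counts. Since $(k_m/k)\psi(k_m)\le\psi(k)\sqrt{k_m/k}$, we obtain
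$$
\begin{aligned}
EW_1(\mu_k,\mu)&\le C\sigma\sum_m2^m\Big\{\psi(k)E\sqrt{k_m/k}+E|k_m/k-\mu(A_m)|\Big\}\\
&\le C\sigma\psi(k)\sum_m2^m\mu(A_m)^{1/2}\le C\sigma\psi(k).
\end{aligned}
$$

The function $kW_1(\mu_k,\mu)$ is $1$-Lipschitz in each $y_t$. Its $t$th Doob martingale difference is thus bounded in absolute value by $\|y_t\|+E\|y_t\|$. By (S8) and Bernstein's inequality for martingales, with probability at least $1-e^{-x}$,
$$
W_1(\mu_k,\mu)\le C\big[\sigma\{\psi(k)+\sqrt{x/k}\}+\Lambda x/k\big].
$$

Let $\nu_I$ be the empirical measure of the points $Y_t=\Pi_Ma_t$, $t\in I$. Given $\mathcal T^*$, the points indexed by $\mathcal T^*$ are independent with law $\mu$. By (S2) and Chernoff's bounds, $\ell/2\le|\mathcal T^*|\le2p^2\ell$ except with probability $2e^{-\ell/8}\le2e^{-x}$. Hence, with probability at least $1-3e^{-x}$, these bounds hold and
$$
W_1(\nu_{\mathcal T^*},\mu)\le C\big[\sigma\{\psi(\ell)+\sqrt{x/\ell}\}+\Lambda x/\ell\big]. \tag{S9}
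$$
On the same event, $\int\|y\|\,d\nu_{\mathcal T^*}\le C(\sigma+\Lambda x/\ell)$.

*Step 3: Unknown margins.* On the event of Lemma S4,
$$
W_1(\widehat G^{(M)},\nu_{\mathcal T})\le C\sqrt{x/\ell}.
$$
The variables $(\sigma+\|Y_t\|)1\{e^{-\varepsilon}<R_t/r\le e^\varepsilon\}$ are independent and bounded by $C\Lambda$, and their sum has mean $\ell\omega(\varepsilon)$. Using (S6), (S7) and $|\mathcal T\triangle\mathcal T^*|\le C\ell$, we obtain
$$
W_1(\nu_{\mathcal T},\nu_{\mathcal T^*})\le C\{\omega(\varepsilon)+\Lambda x/\ell\}
$$
outside a further event of probability $e^{-x}$. Adding these two bounds to (S9) proves (2). ∎

## S3 Consistency of the clustering procedures

### Proof of Theorem 1

The case $K=1$ needs only the within-group bounds below.

*Step 1: Separation implies recovery.* Suppose that all within-group dissimilarities are at most $\alpha$, and all between-group dissimilarities are at least $\beta>\alpha$. Under each linkage, two subsets of one group are at distance at most $\alpha$, while subsets of different groups are at distance at least $\beta$. As in Gasser et al. (2026), all within-group merges therefore come first. Stopping at $K$ clusters, or at any height in $[\alpha,\beta)$, gives $\mathcal P$.

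Suppose also that $n\alpha<n_{\min}\beta$, where $n_{\min}$ is the smallest group size. If a set of $K$ medoids misses a group $P$, then two of its medoids share a group. Replace one of these two by a member of $P$. By the triangle inequality, the cost of each index outside $P$ rises by at most $\alpha$. The cost of each index in $P$ falls by at least $\beta-\alpha$. The total change is at most $n\alpha-|P|\beta<0$. Hence a swap-stable set has one medoid in each group and returns $\mathcal P$.

It therefore suffices to find deterministic measures $\Gamma_i$ that agree within groups, are at distances bounded away from zero between groups, and satisfy
$$
e_T=\max_iW_1\big(\widehat G_i^{(M)},\Gamma_i\big)\longrightarrow0\quad\text{in probability}.
$$
In cases (a), (c) and (d), we apply Proposition 1 with $x=u+\log n$, where $u\ge1$ is fixed. The bound then holds for all $i$ with probability at least $1-Ce^{-u}$. It is enough to show that it tends to zero for each $u$. Limits are uniform in $i$ because $\mathcal C$ is finite.

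*Step 2: Case (a).* By (1), $w(r,\varepsilon)=p(e^\varepsilon-e^{-\varepsilon})+o(1)$ as $r\to\infty$, uniformly in $\varepsilon\le1/2$. Since $\Lambda\le1+M$, the bound (3) tends to zero.

By (1) and continuous mapping, $G_{i,r}^{(M)}\to G_i^{(M)}$ weakly. The convergence also holds in $W_1$, because these measures live on a compact ball. We may thus take $\Gamma_i=G_i^{(M)}$. Only the separation uses $M\ge M_0$; the convergence holds for every fixed finite $M$.

*Step 3: Case (b).* Fix a vector and a finite $A$, and apply Lemma S4 with $x=\sqrt\ell$. With probability tending to one,
$$
W_1\big(\widehat G^{(\infty)},\widehat G^{(A)}\big)\le\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(\|\widehat a_t\|-A)_+
\le C\ell^{-1/4}+\frac2\ell\sum_{t=1}^T(\|a_t\|-A)_+1\{R_t>r/2\}.
$$
The last term has mean at most $4p^2E\{(\|\mathcal A(\Theta)\|-A)_+\mid R>r/2\}$. By Lemma S3, its upper limit vanishes as $A\to\infty$.

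Also, $W_1(G^{(A)},G)\to0$ as $A\to\infty$. Together with Step 2, this gives $W_1(\widehat G^{(\infty)},G)\to0$ in probability. As $\Pi_M$ is $1$-Lipschitz, we may take $\Gamma_i=G_i^{(M_T)}$. Separation follows from $\Pi_{M_0}=\Pi_{M_0}\circ\Pi_{M_T}$, which shows that distances at radius $M_T$ dominate those at radius $M_0$.

*Step 4: Case (c).* Take $\Gamma_i=G_{i,r}^{(\infty)}$. These measures agree within groups, and (3) and (5) give
$$
e_T=O_{\operatorname{pr}}(\rho_T+r^{-\gamma}\log r)=o_{\operatorname{pr}}(\tau_T).
$$
The inverse map $\mathcal A^{-1}:\mathbb R^{p-1}\to\Delta_{p-1}^\circ$ has Jacobian $\{\operatorname{diag}(\theta)-\theta\theta^\top\}Q^\top$, so it is $1$-Lipschitz. Hence $W_1(\Gamma_i,\Gamma_l)$ dominates the distance between the conditional laws of the angles on the simplex. By (1), the latter converges to $W_1(H_i,H_l)$, which is positive between groups. Since $\tau_T\to0$, Step 1 also proves the assertion about unknown $K$.

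*Step 5: Case (d).* Take $\Gamma_i=G_{i,r}^{(M_T)}$. These measures agree within groups, because an extreme-value copula is determined by its angular measure. They are separated between groups by comparison with radius $M_0$, as in Steps 2 and 3.

Put $\delta=\psi(\ell)+\sqrt{x/\ell}$, so that $\delta\to0$ and $\Lambda\delta=O(1)$. Fix $A\ge1$ and let $\eta=G(\|a\|>A)$. By (1),
$$
\operatorname{pr}(\|\mathcal A(\Theta)\|>A+1\mid R>r)\le\eta+o(1).
$$
The conditional $L_6$ norm of $\|Y\|$ is at most $C\Lambda$. The Cauchy–Schwarz inequality therefore gives
$$
\sigma\le A+2+C\Lambda\{\eta+o(1)\}^{1/6}.
$$

For large $r$ and outside $\mathcal E_r$, Lemma S1(ii) shows that $R>r/2$ and $\|\mathcal A(\Theta)\|>A+1$ together imply $\|\mathcal A(\vartheta)\|>A$. Using Lemma S1(i), (S3) and the independence of $\zeta$ and $\vartheta$, we obtain
$$
\omega(\varepsilon)\le C(\sigma+A)(\varepsilon+r^{-1/2})+C\Lambda(\eta\varepsilon+r^{-1/2}).
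$$
Finally, $\varepsilon\le C\delta$, $\Lambda r^{-1/2}\to0$ and $\Lambda x/\ell\le\Lambda\delta^2\to0$. The right-hand side of (2) is thus at most $C\eta^{1/6}\Lambda\delta+o(1)$. Letting $A\to\infty$ makes $\eta\to0$ and completes the proof. ∎

### Proof of Corollary 1

Apply Proposition 1 to every vector and every integer $\ell\in[\ell^-,\ell^+]$, with $x=\log(n\ell^2)$. The total failure probability is at most $C\sum_{\ell\ge\ell^-}\ell^{-2}\to0$. Throughout the range, $x/\ell\le2\log(n\ell^-)/\ell^-\to0$, $r\ge T/\ell^+\to\infty$ and $\Lambda\le1+\log T$. The estimates in Steps 2 and 4 therefore hold simultaneously for all these thresholds. ∎

## S4 Construction of the counterexamples

A permutation of the coordinates of $\theta$ acts orthogonally on $\mathcal A(\theta)$. If $G$ is rotation invariant, then $H=(\mathcal A^{-1})_\#G$ is exchangeable, and hence is an angular measure. We refer to the corresponding extreme-value copula as the copula *generated by* $G$. Write $U_\lambda$ for the uniform law on the centred ball of radius $\lambda$ in $\mathbb R^{p-1}$.

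### Proof of Theorem 2

*Step 1: Reduction.* Give vectors $n-1$ and $n$ the copulas generated by $U_1$ and $U_2$. By the proof of Theorem 1(b), $\widehat d_{n-1,n}=O_{\operatorname{pr}}(1)$. The first $n-2$ vectors will form one group.

If the diameter of this group exceeds $\widehat d_{n-1,n}$, complete linkage cannot return $\mathcal P$. Indeed, the merge completing the group would be made while a cheaper merge was available.

If every dissimilarity between distinct members of the group exceeds $\widehat d_{n-1,n}$, then no linkage makes its first merge inside the group, so all three fail. A medoid set returning $\mathcal P$ would be $\{s,n-1,n\}$ with $s\le n-2$. Replacing $n$ by another member $v$ of the first group would change the objective by at most $\widehat d_{n-1,n}-\widehat d_{vs}<0$. Such a set is therefore not swap-stable.

Since $\rho_T$ is unbounded, there is a subsequence along which one of the following holds.

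- **Case A:** $\Lambda\delta_T\to\infty$, where $\delta_T=\psi(\ell)$.
- **Case B:** $n\to\infty$ and $\Lambda\delta_T\to\infty$, where $\delta_T=\sqrt{(\log n)/\ell}$.

Here we use $\ell^{-1/2}\le C\psi(\ell)$, which also shows that Case A applies when $n$ is fixed. Along a further subsequence, we shall prove that $\widehat d_{12}\to\infty$ in probability in Case A, and that the diameter of the first group diverges in probability in Case B. By symmetry among the members of the group, this suffices.

*Step 2: The angular measure.* Start with $\eta_1=1/4$ and $\lambda_0=0$. Given $\eta_m$ and $\lambda_{m-1}$, choose $T_m$ in the subsequence, larger than its predecessors, so that the following holds. At $T=T_m$, with $\lambda_m=\min(M_T,\log r)/6$,
$$
\eta_m\ell\ge m^2\log n,\qquad \eta_m\lambda_m\ge1+\lambda_{m-1},\qquad \eta_m\lambda_m\delta_T\ge m. \tag{S10}
$$
This is possible by Assumption 2. Then set $\eta_{m+1}=\eta_m/(4T_m^2)$, so that $\eta_m\le4^{-m}$ for every $m$.

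The first group receives the copula generated by
$$
G=\Big(1-\sum_{m\ge1}\eta_m\Big)\delta_0+\sum_{m\ge1}\eta_mU_{\lambda_m}.
$$
The measures $G$, $U_1$ and $U_2$ differ on every neighbourhood of the origin, so any $M_0>0$ is admissible.

From now on, $T=T_m$ with $m$ large, $\eta=\eta_m$ and $\lambda=\lambda_m$. Note that $\Lambda\le C\lambda$.

*Step 3: Approximation by an independent sample.* Construct the observations of one vector in the first group as in Lemma S1. Label each $\vartheta_t$ by the mixture component from which it is drawn, with label $0$ for the atom. Put $b_t=\mathcal A(\vartheta_t)$ if the label is at most $m$, and $b_t=0$ otherwise. The $b_t$ are independent, symmetric and independent of the $\zeta_t$. They satisfy $\|b_t\|\le\lambda$ and, by (S10), $E\|b_t\|\le2\eta\lambda$.

Let $I=\{t:\zeta_t>r\}$, and let $\nu$ be the empirical measure of $(b_t)_{t\in I}$, with $\nu=\delta_0$ if $I$ is empty. We claim that, for $1\le x\le c\eta\ell$, with probability at least $1-Ce^{-x}$,
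$$
W_1\big(\widehat G^{(M)},\nu\big)\le C\big\{1+\eta\lambda\sqrt{x/\ell}+\lambda x/\ell\big\}. \tag{S11}
$$

Call $t$ *exceptional* if its label exceeds $m$ or its event $\mathcal E_r$ occurs. This has probability at most $T^{-2}+Cr^{-3/2}\le Cr^{-3/2}$. Let $N$ count the exceptional indices, and put
$$
\mathcal B=\{t:re^{-\varepsilon}-2p\sqrt r\le\zeta_t\le re^\varepsilon\}.
$$
By (S3), (S6) and Chernoff's bound, with probability at least $1-Ce^{-x}$ the event of Lemma S4 occurs and
$$
N\le C(\ell r^{-1/2}+x),\qquad |I|\ge\ell/2,\qquad \int\|b\|\,d\nu(b)\le C\eta\lambda,
$$
$$
\sum_{t\in\mathcal B}(\eta\lambda+\|b_t\|)\le C\{\ell\eta\lambda(\varepsilon+r^{-1/2})+\lambda x\}.
$$

For a nonexceptional $t\in\mathcal T$, Lemma S1(ii) and $\Pi_Mb_t=b_t$ give
$$
\|\Pi_M\widehat a_t-b_t\|\le\|\widehat a_t-a_t\|+Cr^{-1/4}.
$$
For an exceptional $t$, this distance is at most $C\lambda+\sum_j\log_+(\widehat Z_t^{(j)}/r)$. Moreover, deterministically,
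$$
\sum_{t=1}^T\log_+(\widehat Z_t^{(j)}/r)\le\int_0^{2\ell}\log(2\ell/s)\,ds=2\ell.
$$
Replacing $\Pi_M\widehat a_t$ by $b_t$ for all $t\in\mathcal T$ therefore costs at most $C(1+\lambda N/\ell)$ in $W_1$.

By Lemma S4, Lemma S1(i) and $R_t\ge\zeta_t$, every nonexceptional element of $\mathcal T\triangle I$ belongs to $\mathcal B$. By (S7), replacing $\mathcal T$ by $I$ then costs at most
$$
C\{\eta\lambda(\varepsilon+r^{-1/2})+\lambda(x+N)/\ell\}.
$$
Since $\lambda r^{-1/2}\le C$, this proves (S11).

Let $J\subset I$ consist of the indices with label $m$ for which $b_t$ lies in the cube $[-\lambda/\sqrt{p-1},\lambda/\sqrt{p-1}]^{p-1}$. Given $I$ and $J$, these points are independent and uniform on the cube, and independent of the other $b_t$. Since $\eta\ell\to\infty$, with probability tending to one,
$$
|I|\le2p\ell,\qquad c\eta\ell\le|J|\le2p\eta\ell. \tag{S12}
$$
Write $\nu_i$ for the measure $\nu$ of vector $i$.

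*Step 4: Case A.* Put $s_m=\eta\lambda\psi(\eta\ell)$. Then $s_m\ge m$ by (S10), and $s_m\ge c\lambda\sqrt{\eta/\ell}$. Since $\sqrt\eta\le1/m$ and $\eta\ell\ge m^2$, (S11) gives
$$
W_1\big(\widehat G_i^{(M)},\nu_i\big)=O_{\operatorname{pr}}(s_m/m),\qquad i=1,2.
$$

Let $\mathcal F$ be generated by $\nu_2$, by the sets $I$ and $J$ of vector $1$, and by its points $b_t$ with $t\notin J$. Redraw the points indexed by $J$ to obtain a conditionally independent copy $\nu_1'$ of $\nu_1$. The triangle inequality gives
$$
\operatorname{pr}\{W_1(\nu_1,\nu_2)\le s_m/\sqrt m\mid\mathcal F\}^2
\le\operatorname{pr}\{W_1(\nu_1,\nu_1')\le2s_m/\sqrt m\mid\mathcal F\}.
$$
By duality, the common atoms cancel in $W_1(\nu_1,\nu_1')$. On the event (S12), with $k=|J|$, we therefore have
$$
W_1(\nu_1,\nu_1')=\frac{k}{|I|}\,\frac{2\lambda}{\sqrt{p-1}}\,W_1(\mu_k,\mu_k')\ge cs_m\frac{W_1(\mu_k,\mu_k')}{\psi(k)},
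$$
where $\mu_k$ and $\mu_k'$ come from independent uniform samples on the unit cube.

By (S5), the conditional probabilities above tend to zero on (S12). Hence $\widehat d_{12}\ge s_m/(2\sqrt m)\ge\sqrt m/2$ with probability tending to one.

*Step 5: Case B.* Now put $s_m=\lambda\sqrt{\eta(\log n)/\ell}$, so that again $s_m\ge m$. Taking $x=2\log n$ in (S11), and using (S10) and a union bound, gives
$$
\max_{i\le n-2}W_1\big(\widehat G_i^{(M)},\nu_i\big)\le Cs_m/m
$$
with probability tending to one.

Let $S_k$ be a sum of $k$ independent uniform variables on $[-1,1]$. Cramér's moderate deviation theorem gives
$$
\operatorname{pr}\big\{S_k\ge\tfrac12\sqrt{k\log n}\big\}=n^{-3/8+o(1)}\qquad\text{when }n\to\infty\text{ and }\log n=o(k).
$$
By (S10), this applies uniformly to $k=|J|$ on the event (S12).

Let $L_i$ be the mean of the first coordinate under $\nu_i$. Given $I$ and $J$, the contribution of $I\setminus J$ to $L_i$ is symmetric and independent of the contribution of $J$. Consequently, $\operatorname{pr}(L_i\ge cs_m)\ge n^{-1/2}$ for large $m$. By symmetry, we also have $\operatorname{pr}(L_i\le0)\ge1/2$.

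The $n-2$ variables $L_i$ are independent. With probability tending to one, there are thus $i$ and $l$ with $W_1(\nu_i,\nu_l)\ge L_i-L_l\ge cs_m$. The diameter of the first group therefore diverges. ∎

### Proof of Corollary 2

By Theorems 1(d) and 2, consistency over the class is equivalent to $\{1+\log(T/\ell)\}\psi(\ell)=O(1)$. Along values of $T$ with $\ell\ge\sqrt T$, both this condition and the stated one hold.

Along the remaining values, $\log(T/\ell)$ is of order $\log T$, which is the order of $1/\psi(\ell_T^*)$. The function $\psi$ is decreasing and regularly varying with negative index. Hence $\psi(\ell)/\psi(\ell_T^*)$ is bounded exactly when $\ell/\ell_T^*$ is bounded away from zero. ∎

### Proof of Theorem 3

*Step 1: A family of copulas.* Let $(V,V')$ be an exchangeable pair of uniform variables, and let $q:(0,1)\to[0,1]$ be measurable. Given the pair, set $V''=V'$ with probability $q(V\wedge V')$, and $V''=V$ otherwise. By exchangeability, $V''$ is uniform. Thus
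$$
Z[q]=(1/V,\ldots,1/V,1/V'')
$$
has standard Pareto margins.

Let $\theta_0$ be the centre of the simplex. Suppose that $Z[1]$ has angular measure $H'$ and that $q(v)\to q_0$ as $v\downarrow0$. For either value of $V''$, a radius above $r$ forces $V\wedge V'<p/r$. It follows from (1) that $Z[q]$ has angular measure
$$
q_0H'+(1-q_0)\delta_{\theta_0}. \tag{S13}
$$
In both parts, vector $1$ has the law of $Z[q]$ and vector $2$ is comonotone. Thus $H_2=\delta_{\theta_0}$ and $\widehat G_2^{(M)}=\delta_0$.

*Step 2: Part (i).* Take $V'=1-V$, and give vectors $3$ and $4$ the copulas generated by $U_1$ and $U_2$. Choose $1=T_0<T_1<\cdots$ so that $\Lambda\ge m^2$ and $\ell\ge m^2$ at $T=T_m$. Set $q(v)=1/m$ for $T_m^{-2}<v\le T_{m-1}^{-2}$. By (S13), $H_1=H_2$.

At $T=T_m$, consider the $\lfloor\ell\rfloor$ observations of vector $1$ with the smallest values of $V$. They satisfy $\widehat Z^{(1)}>r$ and so belong to $\mathcal T_1$. With probability tending to one, their values of $V$ all lie in $(T^{-2},1/2)$. Given these values, each has $V''=1-V$ independently with probability at least $1/m$. With probability tending to one, at least $\ell/(4m)$ of them therefore have $V''>1/2$.

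With probability tending to one, at least $(T+1)/4$ of all the values $V''$ are below $1/2$. The observations just identified then have $\widehat Z^{(p)}\le4$. By (S1) and (S2),
$$
\widehat d_{12}=\frac1{|\mathcal T_1|}\sum_{t\in\mathcal T_1}\|\Pi_M\widehat a_t\|
\ge\frac{\min\{M_T,\,2^{-1/2}\log(r/4)\}}{8p^2m}\ge cm
$$
for large $m$. Step 1 of the proof of Theorem 2 now shows that all four procedures fail.

*Step 3: Part (ii).* We use a diagonal argument of a kind familiar from the theory of discernible hypotheses (Dembo and Peres 1994). Let $(1-V,1-V')$ have the Gumbel–Hougaard copula with parameter $2$. Then $H'$ is concentrated on $\Delta_{p-1}^\circ$ and has unbounded support in Aitchison coordinates. Give vectors $3,\ldots,n$ the copula generated by $U_1$. By (S13), $K=3$ if $q_0>0$, and $K=2$ if $q_0=0$.

Suppose that $\widehat K_T$ is consistent in all these models, and start from $q_1\equiv1$. Given $q_m$, which equals $1/m$ near zero, choose $T_m>T_{m-1}$ such that
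$$
\operatorname{pr}_{q_m}(\widehat K_{T_m}=3)\ge1-1/m.
$$
Put $v_m=1/(mT_m)$. Let $q_{m+1}$ equal $1/(m+1)$ on $(0,v_m]$ and $q_m$ elsewhere.

The pointwise limit $q$ tends to zero at the origin, so $K=2$ under $q$. It agrees with $q_m$ on $(v_m,1)$. Samples of size $T_m$ under $q$ and under $q_m$ can therefore be coupled to agree except with probability $2T_mv_m=2/m$. Hence $\operatorname{pr}_q(\widehat K_{T_m}=3)\ge1-3/m$, which contradicts consistency. ∎
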